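\documentclass[a4paper,12pt]{article}

\usepackage{amsthm,amsmath,amssymb,bbm}
\usepackage[round]{natbib}
\usepackage[margin=2.5cm]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}{Assumption}

\newcommand{\prob}{\mathsf{P}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbbm{1}}
\newcommand{\diff}{\,\mathrm{d}}
\newcommand{\id}{\mathrm{id}}
\renewcommand{\subset}{\subseteq}

\begin{document}

\title{Empirical Pareto optimality in semi-parametric models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that the set of regression parameters that are Pareto optimal in the sample, with respect to all consistent loss functions, is an inconsistent estimator. In a correctly specified Gaussian linear model, it converges to the set of all non-decreasing affine transformations of the regression function. With one covariate, any given attenuated line is even the unique M-estimate for some strictly consistent loss, with probability tending to one. Averaging the elementary losses over short windows of length $h$ restores consistency if and only if $nh^3/\log n\to\infty$.
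\end{abstract}

\section{Introduction}

A model $m(x;\beta)$ for the conditional mean of an outcome $Y$ given covariates $X$ is usually fitted by minimizing an average loss. Under mild conditions, the losses that are consistent for the mean are the Bregman losses
\begin{equation}\label{eq:bregman}
L_\phi(z,y)=\phi(y)-\phi(z)-\phi'(z)(y-z)
\end{equation}
with $\phi$ convex \citep{Savage,Gneiting}. If the model is correctly specified with true parameter $\beta^*$, each fixed strictly convex $\phi$ gives, under regularity conditions, an M-estimator that converges to $\beta^*$; see \citet{DFZ}. Otherwise, the limit generally varies with $\phi$ \citep{Patton}.

\citet{MZ} consider all of these losses at once. They prove that, in a model with an intercept, a parameter that minimizes every consistent loss gives calibrated predictions. As such a parameter rarely exists, they turn to the Pareto optimal parameters, which no other parameter improves upon under all losses. This set reduces to $\{\beta^*\}$ under correct specification, and they suggest it as an indicator of misspecification. They note that it would have to be estimated from data, and that the computation is difficult; for monotone regression functions, see \citet{Muehlemann}.

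We ask what this computation would deliver. Let $m(x;\beta)=a+b^\top x$ with $\beta=(a,b)$, and let $\mathcal P_n$ be the Pareto set for the empirical distribution of $n$ observations. One would expect $\mathcal P_n$ to shrink to $\beta^*=(a^*,b^*)$ when the model is correct. This fails even for normal covariates and normal errors. In any dimension, if $b^*\ne0$, then $\mathcal P_n$ converges to the half-plane
\begin{equation}\label{eq:halfplane}
\mathcal R=\{(a,\lambda b^*)\mid a\in\R,\ \lambda\ge0\},
\end{equation}
and so does the set of all M-estimates under strictly consistent losses. The only non-constant calibrated model in $\mathcal R$ is the true one. Hence, Pareto optimality in the sample recovers how the regression function ranks the cases, and it retains no information on calibration.

With one covariate, more is true. Every fixed increasing line that crosses an increasing regression function transversally belongs to $\mathcal P_n$ with probability tending to one. This holds for general identifiable functionals and does not require correct specification. \citet{MZ} also raise the problem of which Pareto optimal parameters minimize a consistent loss. For the sample version in the Gaussian model, we find an asymmetry. With probability tending to one, a line with $0<b<b^*$ is exactly the unique minimizer of some strictly consistent loss. A line with $b>b^*>0$ minimizes no such loss with a probability that stays bounded away from zero.

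Earlier work on dominance under all consistent losses mostly compares two given forecasts. It rests on the mixture representation of \citet{Ehm}. Population criteria, including the Gaussian case, are given by \citet{KZ} and \citet{DW}, and tests by \citet{EK}. For stochastic dominance, \citet{DD} explain that the tails prevent one from establishing dominance from a sample. The obstruction found here lies in the bulk of the data, and it persists although we search over all competitors in the model. We know of no previous limit theorem for $\mathcal P_n$. Our proofs use the cumulative residual process \citep{Stute}, cube root asymptotics \citep{KP}, and the second moment method for mixtures of local alternatives \citep{IS,DS}.

Section \ref{sec:def} fixes notation. Section \ref{sec:one} treats a single covariate and general functionals. In Section \ref{sec:limit}, we identify the limit \eqref{eq:halfplane} and determine how much the losses must be smoothed to obtain consistency. Section \ref{sec:M} concerns exact M-estimates, and Section \ref{sec:disc} contains a discussion.

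\section{Elementary losses and empirical Pareto sets}\label{sec:def}

We use the framework of \citet{JMZ}. An identification function $V:\R^2\to\R$ is non-decreasing and left-continuous in its first argument. We write $T(P)=t$ if $\int V(\eta,y)\diff P(y)$ is negative for $\eta<t$ and positive for $\eta>t$. The choices $V(\eta,y)=\eta-y$ and $V(\eta,y)=\one\{y<\eta\}-\alpha$ give the mean and the $\alpha$-quantile. The elementary loss at level $\eta$ and its mixtures,
\[
S_\eta(z,y)=(\one\{\eta\le z\}-\one\{\eta\le y\})V(\eta,y),\qquad L_H=\int S_\eta\diff H(\eta),
\]
are consistent for $T$. Here, $H$ is a locally finite positive measure. For the mean, $L_H$ is the loss \eqref{eq:bregman} with $\phi''=H$, and it is strictly consistent exactly when $H$ has full support.

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(X,Y)\in\R^d\times\R$, and let $\E_n$ denote the sample average. The parameter $\beta=(a,b)$ ranges over $\R^{1+d}$. Up to a term that does not involve $\beta$, the average elementary loss is
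\[
R_n(\beta,\eta)=\E_n\big(\one\{m(X;\beta)\ge\eta\}V(\eta,Y)\big).
\]

\begin{definition}
A parameter $\beta'$ \emph{dominates $\beta$ in the sample} if $R_n(\beta',\eta)\le R_n(\beta,\eta)$ for all $\eta\in\R$, and it does so \emph{strictly} if, in addition, one of these inequalities is strict. The \emph{empirical Pareto set} $\mathcal P_n$ consists of the parameters that are not strictly dominated. The set $\mathcal M_n$ consists of the parameters that minimize $\E_nL_H(m(X;\beta),Y)$ for some $H$ with full support.
\end{definition}

Since $R_n(\beta,\cdot)$ is left-continuous, a strict inequality at one level extends to an interval. Therefore, $\mathcal M_n\subset\mathcal P_n$.

``With high probability'' means with probability tending to one as $n\to\infty$. The letters $\kappa$ and $C$ denote positive constants that may change from line to line. We use two standard bounds. Let $\mathcal F$ be a VC-subgraph class with envelope $F$, and $U_n=\sup_{\psi\in\mathcal F}|\E_n\psi-\E\psi|$. Then $U_n\to0$ almost surely if $\E F<\infty$, and
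\begin{equation}\label{eq:max}
\E U_n\le C(\E F^2/n)^{1/2},
\end{equation}
where $C$ depends only on the VC index \citep[Theorems 2.4.3, 2.6.7 and 2.14.1]{VW}. If $\E F^k\le k!\,vB^k$ for all $k\ge2$, then
\begin{equation}\label{eq:bern}
\prob(U_n>\E U_n+x)\le\exp\{-\kappa nx^2/(v+x)\},\qquad x>0,
\end{equation}
where $\kappa$ depends only on $B$. This is Bernstein's inequality for the martingale differences of $nU_n$, which are bounded by $F(X_i,Y_i)+\E F$; the method is due to \citet{Yurinskii}. Each class below either consists of a fixed function multiplied by indicators of intervals or half-spaces, or has subgraphs described by a bounded number of quadratic inequalities. Its VC index is thus bounded in terms of $d$.

\section{Pareto optimality of miscalibrated lines}\label{sec:one}

Let $d=1$. Fix $\beta=(a,b)$ with $b>0$, and put $Z=m(X;\beta)$ and $\xi=-V(Z,Y)$. For the mean, $\xi$ is the residual $Y-Z$.

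\begin{assumption}\label{as:1}
The variables $V(\eta,Y)$ are integrable, and $T(Y\mid X=x)=g(x)$ for a strictly increasing function $g:\R\to\R$. There is a point $x_0$ with $g(x_0)=m(x_0;\beta)=:\eta_0$ such that, in a neighbourhood of $\eta_0$,
\begin{enumerate}
\item[(i)] $Z$ has a continuous positive density $f$;
\item[(ii)] $\mu(z)=\E(\xi\mid Z=z)$ vanishes at $\eta_0$ and has a derivative $\mu'(\eta_0)\ne0$;
\item[(iii)] $\E(\xi^2\mid Z=z)$ is continuous and positive, and $\E(\xi^4\mid Z=z)$ is bounded.
\end{enumerate}
\end{assumption}

For the mean, (ii) says that $g'(x_0)$ exists and differs from $b$. Note that (ii) implies that $\beta$ is not calibrated.

\begin{theorem}\label{thm:one}
Under Assumption \ref{as:1}, with high probability, no parameter $\beta'\ne\beta$ dominates $\beta$ in the sample. In particular, $\prob(\beta\in\mathcal P_n)\to1$.
\end{theorem}

\begin{example}
Let $T$ be the mean and $Y=g(X)+\epsilon$, with $X$ and $\epsilon$ independent standard normal. For $g(x)=x^3$ and $g(x)=e^x/(1+e^x)$, the Pareto optimal increasing lines in the population are the tangents and secants of $g$ \citep[Example 4.3]{MZ}. Theorem \ref{thm:one} applies to every increasing line in the first case, and to all except the tangent at zero in the second. For $g(x)=x$, it applies whenever $0<b\ne1$, although only the true line is Pareto optimal in the population.
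\end{example}

The proof requires three lemmas. By shifting the first argument of $V$, we may assume that $\eta_0=0$. For a competitor $\beta'=(a',b')$ with $b'>0$, we have
\[
\{m(X;\beta')\ge\eta\}=\{Z\ge t(\eta)\},\qquad t(\eta)=\tau+c\eta,\quad c=b/b',
\]
for some $\tau\in\R$, and $\beta'=\beta$ if and only if $t=\id$. Define
\[
D_n(\beta',\eta)=n\{R_n(\beta',\eta)-R_n(\beta,\eta)\},\qquad B_n(z)=\sum_{i=1}^n\xi_i\one\{Z_i<z\}.
\]
The first lemma shows that a dominating line defines an affine map along whose orbits the cumulative residual $B_n$ cannot increase.

\begin{lemma}\label{lem:path}
If $b'>0$, then $D_n(\beta',\eta)\ge B_n(t(\eta))-B_n(\eta)$ for all $\eta$.
\end{lemma}

\begin{proof}
If $t(\eta)\ge\eta$, the left side is the sum of $-V(\eta,Y_i)$ over $\eta\le Z_i<t(\eta)$. By monotonicity of $V$, each term is at least $\xi_i$. If $t(\eta)<\eta$, it is the sum of $V(\eta,Y_i)$ over $t(\eta)\le Z_i<\eta$, and each term is at least $-\xi_i$.
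\end{proof}

Let $W_n(s)=n^{-1/3}\{B_n(n^{-1/3}s)-B_n(0)\}$ and $W(s)=\sigma_0\mathbb B(s)+qs^2$, where $\mathbb B$ is a two-sided Brownian motion, $\sigma_0^2=f(0)\E(\xi^2\mid Z=0)$ and $q=f(0)\mu'(0)/2$.

\begin{lemma}\label{lem:local}
The process $W_n$ converges weakly to $W$ in the topology of locally uniform convergence. Moreover, there is $\delta_0>0$ such that
\[
\lim_{M\to\infty}\liminf_{n\to\infty}\prob\Big(\frac{W_n(s)}{qs^2}\ge\frac14\ \text{ for all }M\le|s|\le\delta_0n^{1/3}\Big)=1.
\]
\end{lemma}

\begin{proof}
We have $\E W_n(s)=n^{2/3}\int_0^{n^{-1/3}s}\mu(z)f(z)\diff z$. This tends to $qs^2$ locally uniformly, and its ratio to $qs^2$ is at least $1/2$ for $0<|s|\le\delta_0n^{1/3}$ if $\delta_0$ is small. The centered process is the empirical process of the functions $n^{1/6}\xi(\one\{Z<n^{-1/3}s\}-\one\{Z<0\})$. Their covariances converge locally uniformly to those of $\sigma_0\mathbb B$, and the fourth moment bound gives the Lindeberg condition. The first claim follows from the central limit theorem for classes changing with $n$ \citep[Theorem 2.11.22]{VW}.

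By \eqref{eq:max}, $\E\sup_{|s|\le2r}|W_n(s)-\E W_n(s)|\le C\sqrt r$ for $r\le\delta_0n^{1/3}$. Markov's inequality on the shells $r\le|s|\le2r$, $r=2^kM$, bounds the exceptional probability by $CM^{-3/2}$.
\end{proof}

For $K>1$, let $\mathcal D_K$ be the set of locally bounded functions $\omega$ on $\R$ such that $\omega\circ t\le\omega$ for some $t(s)=\tau+cs$ with $t\neq\id$, $|\tau|\le K$ and $1/K\le c\le K$.

\begin{lemma}\label{lem:bm}
Almost surely, the following holds for all integers $K\ge2$.
\begin{enumerate}
\item[(a)] For every local minimizer $s_0$ of $W$, there is $u>0$ with
\[
W(s_0+2Ku)<\min_{u\le s\le Ku}W(s_0+s).
\]
\item[(b)] $W$ is not in the closure of $\mathcal D_K$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Each local minimizer is the unique minimizer of $W$ on some interval with rational endpoints and lies in its interior. On such an interval, the law of the increments of $W/\sigma_0$ is equivalent to Wiener measure. Under Wiener measure, the path after the minimum is a rescaled Brownian meander \citep{Denisov}, whose law is equivalent to that of a three-dimensional Bessel process $\varrho$ on $[0,1]$ \citep{Imhof}. The events $\{\varrho(2Ku)<\min_{[u,Ku]}\varrho\}$, $u=2^{-j}$, have the same positive probability by scaling. By Blumenthal's zero-one law, infinitely many of them occur almost surely.

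(b) Suppose that $\omega_k\to W$ and $\omega_k\circ t_k\le\omega_k$, with $t_k$ as in the definition of $\mathcal D_K$. We may assume that $t_k\to t$, so that $W\circ t\le W$. Write $t(s)=\tau+cs$.

If $c<1$, all orbits of $t$ converge to its fixed point $s_0$, which is therefore a minimizer of $W$. Moreover, $W(s_0+c^jr)\le W(s_0+r)$ for all $r$ and $j\ge0$. Take $u$ from (a) and $r=2Ku$. Since $1/c\le K$, some $c^jr$ lies in $[u,Ku]$, a contradiction. If $c>1$, the same argument applies to $-W$ and $t^{-1}$. If $c=1$ and $\tau\ne0$, then $W(j\tau)$ is monotone in $j\in\mathbb Z$, which contradicts $W(s)/s^2\to q\ne0$ as $|s|\to\infty$.

Finally, let $t=\id$. Each $t_k-\id$ has at most one zero. Along a subsequence, it has a fixed strict sign on $[1,2]$ or on $[-2,-1]$; say that it is positive on $[1,2]$. For $1\le s<s'\le2$, iterate $t_k$ from $s$ until the orbit first exceeds $s'$, at $s_k'$. Then $\omega_k(s_k')\le\omega_k(s)$ and $s_k'\to s'$. Thus $W$ is monotone on an interval, which has probability zero.
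\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:one}]
We first confine the dominating parameters to a compact set, using the uniform law of large numbers at three fixed levels. At level zero, for any Borel set $A$,
\begin{equation}\label{eq:excess}
\E\big((\one\{Z\in A\}-\one\{Z\ge0\})V(0,Y)\big)=\E\big(|\E(V(0,Y)\mid Z)|\,\one\{Z\in A\triangle[0,\infty)\}\big),
\end{equation}
and $\E(V(0,Y)\mid Z)\neq0$ for $Z\ne0$. If $b'\le0$, the symmetric difference for $\beta'$ contains $(0,\infty)$ or $(-\infty,0)$. If $b'>0$ and $|\tau|>\delta$, it contains $(0,\delta)$ or $(-\delta,0)$. Hence, for every $\delta>0$, with high probability all dominating parameters have $b'>0$ and $|\tau|\le\delta$.

Let $\rho_\eta(z)=\E(\one\{Z\ge z\}V(\eta,Y))$. As $\eta\uparrow0$, left-continuity gives
\[
\rho_\eta(-\infty)-\rho_\eta(\eta)\to\E(\one\{Z<0\}V(0,Y))>0.
\]
Fix $\eta_1<0$ for which the left side is positive. With high probability, dominance at $\eta_1$ forces $t(\eta_1)\ge-C$, which bounds $c$ from above.

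By monotone convergence, $\E(\one\{Z\ge0\}V(\eta',Y))>0$ for some $\eta'$. For $\eta_2>\max(\eta',0)$ large enough,
\[
\rho_{\eta_2}(0)-\rho_{\eta_2}(\eta_2)\ge\E(\one\{0\le Z<\eta_2\}V(\eta',Y))>0.
\]
As $\rho_{\eta_2}$ is continuous at zero, dominance at $\eta_2$ forces $|t(\eta_2)|\ge\kappa$ with high probability. Taking $\delta\le\kappa/2$ bounds $c$ from below. So there is an integer $K$ such that, with high probability, all dominating parameters satisfy $1/K\le c\le K$ and $|\tau|\le\delta_0/K$.

If such a parameter differs from $\beta$, Lemma \ref{lem:path} gives $W_n(\tau_n+cs)\le W_n(s)$ for all $s$, where $\tau_n=n^{1/3}\tau$. In particular,
\[
W_n(\tau_n)\le0\le W_n(-\tau_n/c).
\]
On the event in Lemma \ref{lem:local}, the first inequality gives $|\tau_n|<M$ if $q>0$, and the second gives $|\tau_n|<KM$ if $q<0$. Thus $W_n\in\mathcal D_{KM}$. For each integer $M$, the probability of this tends to zero by Lemma \ref{lem:bm}(b) and the portmanteau theorem. Letting $M\to\infty$ completes the proof.
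\end{proof}

\section{The limit of the empirical Pareto set}\label{sec:limit}

We now allow any dimension $d$ and consider the classical linear model.

\begin{assumption}\label{as:2}
The functional is the mean, $X$ has a non-degenerate normal distribution, and $Y=m(X;\beta^*)+\sigma\epsilon$, where $b^*\ne0$, $\sigma>0$, and $\epsilon$ is standard normal and independent of $X$.
\end{assumption}

\begin{theorem}\label{thm:limit}
Under Assumption \ref{as:2}, both $\mathcal M_n$ and $\mathcal P_n$ converge to the half-plane $\mathcal R$ at \eqref{eq:halfplane}, in the following sense.
\begin{enumerate}
\item[(a)] Every open set that meets $\mathcal R$ meets $\mathcal M_n$ with high probability.
\item[(b)] Every compact set that is disjoint from $\mathcal R$ is disjoint from $\mathcal P_n$ with high probability.
\end{enumerate}
\end{theorem}

A natural remedy is to admit only losses that spread their weight over a range of levels. For a bounded interval $I$, let
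\[
\bar R_n(\beta,I)=\frac1{|I|}\int_IR_n(\beta,\eta)\diff\eta,
\]
which corresponds to the uniform distribution $H$ on $I$. Fix a compact interval $J$ of positive length. Let $\mathcal P_{n,h}$ be the Pareto set with respect to the criteria $\bar R_n(\cdot,I)$, where $I$ ranges over the subintervals of $J$ of length $h$.

\begin{theorem}\label{thm:smooth}
Suppose that Assumption \ref{as:2} holds and $h=h_n\to0$. Put $r_n^2=\log(1/h)/(nh^3)$. There are constants $\kappa,C>0$ such that, with high probability,
\[
\sup_{\beta\in\mathcal P_{n,h}}|\beta-\beta^*|\ge\kappa\min(r_n,1)
\quad\text{and, if $r_n\to0$,}\quad
\sup_{\beta\in\mathcal P_{n,h}}|\beta-\beta^*|\le Cr_n.
\]
In particular, the supremum tends to zero in probability if and only if $nh^3/\log n\to\infty$.
\end{theorem}

The statements are invariant under affine changes of $x$ and increasing affine changes of $y$. We may therefore take $X$ standard normal and $m(x;\beta^*)=x^{(1)}$, where $x=(x^{(1)},\tilde x)$ splits off the first coordinate. Let $e_1$ be the first unit vector, and let $\varphi$ and $\bar\Phi$ be the standard normal density and survival function.

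The first lemma concerns a regression function that is linear on a short range only.

\begin{lemma}\label{lem:sep}
Let $K\ge2$ and $h,r\in(0,1]$. Let $Y=g(X^{(1)})+\sigma\epsilon$, where all difference quotients of $g$ lie in $[1/K,K]$. Let $I_0\subset[-K,K]$ be an interval of length $2h$ such that $g^{-1}(I_0)\subset[-K,K]$ and $g(t)=a^\circ+b^\circ t$ on $g^{-1}(I_0)$. Put $\beta^\circ=(a^\circ,b^\circ e_1)$. With probability at least $1-C\exp(-\kappa nh^3r^2)$, every interval $I\subset I_0$ of length $h$ satisfies
\begin{equation}\label{eq:sep}
\bar R_n(\beta,I)>\bar R_n(\beta^\circ,I)+\kappa|I|^2r^2\quad\text{whenever }|\beta-\beta^\circ|>r.
\end{equation}
The constants depend only on $d$, $\sigma$ and $K$.
\end{lemma}

\begin{proof}
For $\eta\in I_0$, put $t^\circ(\eta)=g^{-1}(\eta)$, an affine function of $\eta$. Let $p_\eta$ be the probability of the event $A_\eta=\{m(X;\beta)\ge\eta\}\triangle\{X^{(1)}\ge t^\circ(\eta)\}$. Define $\Delta^2=h^{-1}\int_Ip_\eta^2\diff\eta$ and
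\[
\psi_{\beta,I}(x,y)=\frac1h\int_I\big(\one\{m(x;\beta)\ge\eta\}-\one\{m(x;\beta^\circ)\ge\eta\}\big)(\eta-y)\diff\eta,
\]
so that $\E_n\psi_{\beta,I}=\bar R_n(\beta,I)-\bar R_n(\beta^\circ,I)$. As $\prob(|X^{(1)}-t^\circ(\eta)|\le p_\eta/2)\le p_\eta/2$, we have
\begin{equation}\label{eq:drift}
\E\psi_{\beta,I}=\frac1h\int_I\E\big(|g(X^{(1)})-\eta|\one_{A_\eta}\big)\diff\eta\ge\frac{\Delta^2}{4K}.
\end{equation}

Next, we describe the parameters with small $\Delta$. If $b^{(1)}\le0$, conditioning on $\tilde X$ shows that $p_\eta\ge\bar\Phi(K)$. If $b^{(1)}>0$, write $\{m(x;\beta)\ge\eta\}=\{x^{(1)}\ge t(\eta)+v^\top\tilde x\}$, with $t(\eta)=(\eta-a)/b^{(1)}$ and $v=-\tilde b/b^{(1)}$. Then
\[
p_\eta=\E\big|\bar\Phi(t(\eta)+v^\top\tilde X)-\bar\Phi(t^\circ(\eta))\big|\ge\kappa\min\{1,|t(\eta)-t^\circ(\eta)|+|v|\},
\]
because, with probability at least $\bar\Phi(1)$, $v^\top\tilde X$ has the sign of $t(\eta)-t^\circ(\eta)$ and modulus at least $|v|$. If $\Delta\le\delta$, there are two levels in $I$, at least $h/2$ apart, with $p_\eta\le2\delta$. Since $t-t^\circ$ is affine, there is a constant $\delta_1>0$ such that
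\begin{equation}\label{eq:geom}
\Delta\le\delta\le\delta_1\quad\Longrightarrow\quad b^{(1)}>0\ \text{ and }\ |v|+\sup_I|t-t^\circ|\le C\delta.
\end{equation}
The slopes of $t$ and $t^\circ$ then differ by at most $C\delta/h$. Hence, for a small constant $\kappa_1$, $\Delta\le\kappa_1hr$ implies $|\beta-\beta^\circ|\le r$.

Let $\delta\le\delta_1$, $s=\max(\delta,h)$ and $N=1+|X|^2+\epsilon^2$, and fix $t_0\in g^{-1}(I_0)$. If $\Delta\le\delta$, then by \eqref{eq:geom} the integrand in $\psi_{\beta,I}$ vanishes unless $|x^{(1)}-t^\circ(\eta)|\le C\delta(1+|\tilde x|)$. The class $\{\psi_{\beta,I}\mid\Delta\le\delta\}$ therefore has the envelope
\[
F=C(\delta/s)N\one_A,\qquad A=\{|X^{(1)}-t_0|\le Cs(1+|\tilde X|)\}.
\]
Integrating first over $X^{(1)}$ gives $\E(e^{N/4}\one_A)\le Cs$. Thus $\E F^k\le k!\,C^k\delta^2/h$ for $k\ge2$. For $\delta_1<\delta\le2$, the envelope $CN$ satisfies the same bound.

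By \eqref{eq:max} and \eqref{eq:bern}, the supremum of $|\E_n\psi-\E\psi|$ over this class exceeds $\delta^2/(32K)$ with probability at most $C\exp(-\kappa nh\delta^2)$. Outside this event, \eqref{eq:drift} gives $\E_n\psi_{\beta,I}>\delta^2/(32K)$ whenever $\delta/2<\Delta\le\delta$. Summing the probabilities over $\delta=2^k\kappa_1hr\le2$, $k\ge1$, proves the claim.
\end{proof}

The next lemma shows that, somewhere along the true regression function, the data look as if the slope were $\lambda$ times larger.

\begin{lemma}\label{lem:plant}
Suppose that Assumption \ref{as:2} holds. Let $K\ge2$, and let $U\subset[-K,K]$ be an open interval. There is $\kappa_2>0$ with the following property. Let $w=w_n\to0$, $\lambda=\lambda_n\in[1/K,K]$ and $r\in(0,1]$, which may also depend on $n$, satisfy
\[
nw^3r^2\to\infty,\qquad nw^3(\lambda-1)^2\le\kappa_2\log(1/w).
\]
Then, with high probability, there are $\eta\in U$ and an interval $I\subset U$ of length $w$ such that \eqref{eq:sep} holds with $\beta^\circ=((1-\lambda)\eta,\lambda e_1)$.
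\end{lemma}

\begin{proof}
Choose $M\ge\kappa/w$ points $\eta_j\in U$ at distance more than $2(K+1)w$ from each other and from the boundary of $U$. Let
\[
g_j(t)=\begin{cases}\eta_j+\lambda(t-\eta_j),&|t-\eta_j|\le w/\lambda,\\ t,&|t-\eta_j|\ge w+w/\lambda,\end{cases}
\]
and interpolate linearly in between, where the slope is $1/\lambda$. Let $Q_j$ be the law of the sample under the regression function $g_j(x^{(1)})$. Let $E$ be the event that \eqref{eq:sep} holds for some $j$ with $\eta=\eta_j$ and $I=[\eta_j,\eta_j+w]$. Lemma \ref{lem:sep} with $I_0=[\eta_j-w,\eta_j+w]$ gives $\max_jQ_j(E^c)\to0$.

Let $\Lambda_j=\mathrm dQ_j/\mathrm d\prob$ and $u_j=g_j-\id$. Then
\[
\E\Lambda_j\Lambda_k=\big(\E\exp\{u_j(X^{(1)})u_k(X^{(1)})/\sigma^2\}\big)^n.
\]
The $u_j$ have disjoint supports of length at most $2(K+1)w$, and $|u_j|\le K|\lambda-1|w$. So the expression equals one for $j\neq k$. For $j=k$ and large $n$, it is at most $\exp\{Cnw^3(\lambda-1)^2\}$, which is at most $w^{-1/2}$ if $\kappa_2=1/(2C)$. Hence $\bar\Lambda=M^{-1}\sum_j\Lambda_j$ has mean one and variance at most $w^{-1/2}/M\to0$, and
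\[
\prob(E^c)\le\max_jQ_j(E^c)+\E|\bar\Lambda-1|\to0.\qedhere
\]
\end{proof}

Dominance is required at all levels, including those at which only a few observations matter. The last lemma controls these levels.

\begin{lemma}\label{lem:tail}
Suppose that Assumption \ref{as:2} holds. Fix $\delta\in(0,1/2)$, and put $\ell_n=\sqrt{2\log n}$, $t_n=(1-\delta)\ell_n$ and $\delta'=2\sqrt{(1+\sigma^2)\delta}$. With high probability, the following holds for all unit vectors $u$.
\begin{enumerate}
\item[(a)] If $u^\top X_i\ge t_n$, then $u^\top X_i\le(1+\delta)\ell_n$ and $|Y_i-u^{(1)}u^\top X_i|\le\delta'\ell_n$.
\item[(b)] For $\psi\in\{1,Y,|Y|\}$ and all $t\in\R$,
\[
\big|(\E_n-\E)(\psi\one\{u^\top X\ge t\})\big|\le n^{-\delta/4}\,\bar\Phi(\min(t,t_n)).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
With high probability, $|(X_i,\epsilon_i)|\le(1+\delta)\ell_n$ for all $i$. If $u^\top X_i\ge t_n$, the component of $(X_i,\epsilon_i)$ orthogonal to $(u,0)$ then has length at most $2\sqrt\delta\ell_n$. This gives (a).

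For an integer $1\le k\le t_n$, the functions in (b) with $t\ge k$ have the envelope $(1+|Y|)\one\{|X|\ge k\}$. For $k=0$, use $1+|Y|$ and allow all $t$. The second moment of the envelope is at most $C(1+k)^{d+2}\bar\Phi(k)$. Uniformly in $k$, we have $\bar\Phi(k)/\bar\Phi(k+1)=n^{o(1)}$, and $n\bar\Phi(k)\ge n^\delta$ for large $n$. By \eqref{eq:max}, the expected supremum of the deviations is at most $n^{-\delta/2+o(1)}\bar\Phi(k+1)$. Markov's inequality and a union bound over $k$ give (b).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:limit}]
(a) An open set that meets $\mathcal R$ contains a point $((1-\lambda)\eta_0,\lambda e_1)$ with $\lambda>0$. Choose an open interval $U\ni\eta_0$ and $r>0$ so small that the set contains the closed balls of radius $r$ around $((1-\lambda)\eta,\lambda e_1)$ for all $\eta\in U$. Apply Lemma \ref{lem:plant} with $w=(\log\log n/n)^{1/3}$.

Let $H$ be the uniform distribution on $I$ plus $1/n$ times Lebesgue measure. The second component adds $\E_n(Y-m(X;\beta))^2/(2n)$ to the average loss. This term is non-negative, and at $\beta^\circ$ it is $O_{\prob}(1/n)=o_{\prob}(w^2)$. By \eqref{eq:sep}, with high probability every parameter outside the ball around $\beta^\circ$ has a larger average loss than $\beta^\circ$. The average loss is continuous in $\beta$, so minimizers exist, and all of them lie in the ball.

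(b) A compact set disjoint from $\mathcal R$ is contained in $\{b\ne0,\ b^{(1)}\le\rho|b|\}$ for some $\rho\in(0,1)$. Fix $\rho<\rho'<\lambda<1$. We show that, with high probability, $(0,\lambda e_1)$ strictly dominates all of these parameters. Put
\[
\Gamma_n(u,t,\eta)=\E_n\big((Y-\eta)\one\{u^\top X\ge t\}\big),
\]
whose expectation is $u^{(1)}\varphi(t)-\eta\bar\Phi(t)$. We need
\begin{equation}\label{eq:gain}
\Gamma_n(u,t,\eta)\le\Gamma_n(e_1,\eta/\lambda,\eta)
\end{equation}
for all $t$, $\eta$ and unit vectors $u$ with $u^{(1)}\le\rho$, with strict inequality at $\eta=0$. It suffices to treat $\eta\ge0$. Negative levels follow by passing to complements and replacing $(X,Y)$ by $(-X,-Y)$; the open half-spaces that arise are handled by one-sided limits in $t$ and $\eta$.

The expectation of the left side of \eqref{eq:gain} is at most $\E(\rho X^{(1)}-\eta)_+$. That of the right side is at least $\E(\lambda X^{(1)}-\eta)_+$, which is strictly larger. By the uniform law of large numbers, \eqref{eq:gain} holds strictly on any fixed range $0\le\eta\le\eta_*$ with high probability.

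Let $\eta\ge\eta_*$, where $\eta_*$ is a large constant. Choose $\delta$ so small that
\[
\delta'\le(1-\lambda)(1-\delta),\qquad\rho(1+\delta)+\delta'\le\rho'(1-\delta),
\]
and work on the event of Lemma \ref{lem:tail}, with $n$ large. We use $t\le\varphi(t)/\bar\Phi(t)\le t_++1$. If $\eta/\lambda\le t_n$, part (b) of the lemma shows that the right side of \eqref{eq:gain} is at least $\bar\Phi(\eta/\lambda)$. If $\eta/\lambda>t_n$, it is non-negative, because part (a) gives $Y_i\ge\lambda X_i^{(1)}\ge\eta$ for each contributing observation.

We may thus assume that $\Gamma_n(u,t,\eta)>0$. If $t\le t_n$, part (b) gives
\[
\eta(1-n^{-\delta/4})<\rho(t_++1)+n^{-\delta/4},
\]
so $\eta/\rho'\le t$. If $t>t_n$, some observation in the half-space has $Y_i>\eta$, and part (a) gives $\eta\le\rho't_n$. In both cases, $\eta/\rho'\le\min(t,t_n)$, and in particular $\eta/\lambda\le t_n$. Using part (b) once more,
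\[
\Gamma_n(u,t,\eta)\le\E_n\big(|Y|\one\{u^\top X\ge\eta/\rho'\}\big)\le C\eta\,\bar\Phi(\eta/\rho')<\bar\Phi(\eta/\lambda),
\]
provided that $\eta_*$ is large enough. This proves \eqref{eq:gain}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:smooth}]
For the upper bound, choose $O(1/h)$ intervals of length $2h$ such that each subinterval of $J$ of length $h$ lies in one of them. Apply Lemma \ref{lem:sep} to each, with $g=\id$ and $r=C'r_n$. For $C'$ large, the total exceptional probability is $O(h^{\kappa C'^2-1})\to0$. Outside this event, $\beta^*$ strictly dominates every $\beta$ with $|\beta-\beta^*|>r$.

For the lower bound, put $r(w)^2=\log(1/w)/(nw^3)$, and let $w$ be the smallest positive integer multiple of $h$ with $r(w)\le1$. Then $w\to0$. Either $w=h$, or $r(w/2)>1$ and hence $r(w)\ge1/4$. Thus $r(w)\ge\min(r_n,1/4)$. Apply Lemma \ref{lem:plant} to the interior of $J$, with $\lambda=1+\kappa_3r(w)$ and $r=\kappa_3r(w)/2$, where $\kappa_3^2=\min(1,\kappa_2)$.

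Let $A$ be the set of parameters that are at least as good as $\beta^\circ$ on all subintervals of $J$ of length $h$. It is closed and contains $\beta^\circ$. Since $I$ is a union of such subintervals with disjoint interiors, \eqref{eq:sep} shows that $A$ lies within distance $r$ of $\beta^\circ$. The function $(\beta,\eta)\mapsto\bar R_n(\beta,[\eta,\eta+h])$ is continuous. Its integral over all admissible $\eta$ therefore has a minimizer in $A$, and this minimizer belongs to $\mathcal P_{n,h}$. Its distance from $\beta^*$ is at least $\lambda-1-r=\kappa_3r(w)/2$.

Finally, $r_n\to0$ if and only if $nh^3/\log n\to\infty$.
\end{proof}

\section{Pareto-optimal parameters that are M-estimates}\label{sec:M}

A Pareto optimal point need not minimize any weighted sum of the criteria \citep{Geoffrion}. With one covariate, Theorems \ref{thm:one} and \ref{thm:limit} treat slopes that are too small and too large alike. They behave differently when we ask for an exact minimizer.

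\begin{theorem}\label{thm:M}
Suppose that Assumption \ref{as:2} holds with $d=1$ and $b^*>0$. Fix $\beta=(a,b)$.
\begin{enumerate}
\item[(a)] If $0<b<b^*$, then with high probability there is a strictly consistent loss $L_H$, depending on the sample, for which $\beta$ is the unique minimizer of the average loss.
\item[(b)] If $b>b^*$, then $\prob(\beta\in\mathcal P_n)\to1$, but $\limsup_n\prob(\beta\in\mathcal M_n)<1$.
\end{enumerate}
\end{theorem}

Assumption \ref{as:1} holds in both cases, and we use the notation of Section \ref{sec:one}. After shifting $Y$ so that $\eta_0=0$, we have $\E(Y\mid Z)=\gamma Z$ with $\gamma=b^*/b$, and $q=f(0)(\gamma-1)/2$.

\begin{proof}[Proof of Theorem \ref{thm:M}(a)]
Here $q>0$. Put $\theta_+=1+\max_i(|Y_i|+|Z_i|)$. By normality, there is a constant $K_0$ such that $\theta_++1\le K_0(\max_iZ_i-1)$ with high probability. Fix an integer $K\ge2K_0+1$.

The points $Z_i$ cut the line into gaps, which we take open on the left and closed on the right. The function $B_n$ is constant on each gap, and its values on different gaps are almost surely distinct. We claim that, with high probability, there are $z_0\in\R$, $u>0$ and bounded gaps
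\begin{equation}\label{eq:gaps}
I_0\subset(z_0-u,z_0+u),\qquad I_1\subset(z_0+Ku,\infty),
\end{equation}
such that $I_0$ is the set of minimizers of $B_n$ on $\R$, and $I_1$ is the set of minimizers on $[z_0+u,\infty)$. Moreover, $\sup_{\eta\in I_0}|\eta|\to0$ in probability.

To see this, note that $\mu(z)$ has the sign of $z$. So $B_n(z)-B_n(0)\ge\kappa n$ for all $|z|\ge\delta_0$ with high probability. Together with Lemma \ref{lem:local}, this gives $\inf_{|s|\ge M}W_n(s)\ge qM^2/4$ with a limiting probability that tends to one as $M\to\infty$. Consider the bounded functions $\omega$ on $[-M,M]$ for which there are $s_0$ and $u>0$ with $[s_0-u,s_0+2Ku]\subset[-M,M]$ and
\[
\omega(s_0)<\inf_{|s-s_0|\ge u}\omega(s),\qquad
\omega(s_0+2Ku)<\min\Big\{\frac{qM^2}4,\ \inf_{u\le s\le Ku}\omega(s_0+s)\Big\}.
\]
They form an open set. Since $W$ has a unique global minimizer, Lemma \ref{lem:bm}(a) shows that this set contains $W$ with probability tending to one as $M\to\infty$. The portmanteau theorem and rescaling give the claim.

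Pick $\theta_0\in I_0$ and $\theta_1\in I_1$. We compare $\beta'$ with $\beta$ at the levels $\theta_0$, $\theta_+$ and $\theta_1$, in this order.
\begin{itemize}
\item With high probability, $D_n(\beta',\theta_0)>0$ for all $\beta'$ with $b'\le0$. This follows from \eqref{eq:excess}, the uniform law of large numbers and $\theta_0\to0$. For $b'>0$, Lemma \ref{lem:path} gives $D_n(\beta',\theta_0)\ge0$, with equality only if $t(\theta_0)\in I_0$.
\item Since $\theta_+$ exceeds all $Y_i$ and $Z_i$, we have $D_n(\beta',\theta_+)\ge0$. For $b'>0$, equality requires $t(\theta_+)>\max_iZ_i$. If also $t(\theta_0)\in I_0\subset[-1,1]$, this implies $c\ge1/K_0$.
\item Suppose that both equalities hold. By \eqref{eq:gaps}, $t(\eta)\ge z_0-u+(K-1)u/K_0\ge z_0+u$ for all $\eta\in I_1$. Lemma \ref{lem:path} gives $D_n(\beta',\theta_1)\ge0$, with equality only if $t(\theta_1)\in I_1$.
\end{itemize}
From now on the sample is fixed, and constants may depend on it. Let $N$ be the set of $\beta'$ for which all three differences vanish. Each difference takes finitely many values. Hence, for large $k$, the measure $H_0=k^2\delta_{\theta_0}+k\delta_{\theta_+}+\delta_{\theta_1}$ makes $\int D_n(\beta',\eta)\diff H_0(\eta)$ zero on $N$ and at least $\kappa$ off $N$.

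On $N$, the pair $(\tau,c)$ ranges over a relatively compact subset of $\R\times(0,\infty)$. Lemma \ref{lem:path} gives $D_n(\beta',\eta)\ge\kappa\one\{t(\eta)\notin I_j\}$ for $\eta\in I_j$, $j=0,1$. Writing $I_j=(p_j,p_j']$, we obtain
\[
\int_{I_0\cup I_1}D_n(\beta',\eta)\diff\eta\ge\kappa\sum_{j=0}^1\big\{(p_j-t(p_j))_++(t(p_j')-p_j')_+\big\},\qquad\beta'\in N.
\]
The sum is a continuous, positively homogeneous function of $t-\id$. It vanishes only if this affine function has the weak signs $+,-,+,-$ at $p_0<p_0'<p_1<p_1'$, that is, only if $t=\id$. The integral is therefore at least $\kappa|\beta'-\beta|$ on $N$. It is also bounded on $\R^2$.

Finally, $\int D_n(\beta',\eta)e^{-\eta^2}\diff\eta$ is bounded and Lipschitz in $\beta'$, and it vanishes at $\beta$. For small $\varepsilon>0$, the measure
\[
\mathrm dH=\mathrm dH_0+\big(\varepsilon\one_{I_0\cup I_1}(\eta)+\varepsilon^2e^{-\eta^2}\big)\diff\eta
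\]
has full support and satisfies $\int D_n(\beta',\eta)\diff H(\eta)>0$ for all $\beta'\ne\beta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:M}(b)]
The first statement follows from Theorem \ref{thm:one}. For the second, fix $1<c_1<c<c_2<1/\gamma$, and let $\beta_\pm$ correspond to $t_\pm(\eta)=c\eta\pm n^{-1/3}$. Suppose that
\begin{equation}\label{eq:mix}
D_n(\beta_+,\eta)+D_n(\beta_-,\eta)\le0\quad\text{for all }\eta,
\end{equation}
with strict inequality on an interval. Then, for each $H$ with full support, one of $\beta_\pm$ has a smaller average loss than $\beta$, so $\beta\notin\mathcal M_n$.

For the mean, the difference between the two sides in Lemma \ref{lem:path} is the sum of $|Z_i-\eta|$ over the $Z_i$ between $\eta$ and $t(\eta)$. For $t=t_\pm$ and $\eta=n^{-1/3}s$, this sum divided by $n^{1/3}$ converges in probability to $f(0)((c-1)s\pm1)^2/2$, locally uniformly in $s$. By Lemma \ref{lem:local}, the left side of \eqref{eq:mix}, scaled in the same way, converges weakly to
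\[
\Xi(s)=W(cs+1)+W(cs-1)-2W(s)+f(0)\{(c-1)^2s^2+1\}.
\]
The coefficient of $s^2$ in its mean is $f(0)(c-1)\{\gamma(c+1)-2\}<0$. Thus $\Xi(s)\to-\infty$ almost surely as $|s|\to\infty$.

Choose $\theta>0$ with $\cosh\theta<e^{\theta(1-1/c)}$, and put $\chi(s)=e^{-\theta|s|}-1$. Treating $|s|\le1/c$ and $|s|\ge1/c$ separately shows that $\chi(cs+1)+\chi(cs-1)<2\chi(s)$ for all $s$. So, almost surely, adding a sufficiently large multiple of $\chi$ to $W$ makes $\Xi$ negative everywhere. As $\chi'$ is square integrable, the Cameron--Martin theorem gives $p=\prob(\Xi<0\text{ on }\R)>0$. For every $M$, the inequality in \eqref{eq:mix} therefore holds strictly on $|\eta|\le Mn^{-1/3}$ with lower limiting probability at least $p$.

It remains to show that, for large $M$, both terms in \eqref{eq:mix} are non-positive on $|\eta|\ge Mn^{-1/3}$, except with limiting probability less than $p/2$. We treat $\eta>0$; negative levels are symmetric. For large $M$, each term has the form
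\[
\sum_{i=1}^n(Y_i-\eta)\one\{\eta\le Z_i<t\},\qquad c_1\eta\le t\le c_2\eta,
\]
and each contributing summand has conditional mean at most $-(1-\gamma c_2)\eta$. Let $\eta_*$ be a large constant. On a block $r\le\eta\le2r$ with $r\le\eta_*$, the mean of the sum is at most $-\kappa nr^2$. By \eqref{eq:max}, its expected maximal deviation is at most $C\sqrt{nr}$. Markov's inequality, summed over $r=2^kMn^{-1/3}$, gives an exceptional probability of at most $CM^{-3/2}$.

For $\eta\ge\eta_*$, pass to the standardized coordinates of Section \ref{sec:limit}. The sum then extends over $s\le X_i<s'$, where $s\ge0$ and $s+1\le s'\le(1-\kappa)\eta$. Work on the event of Lemma \ref{lem:tail}, with $\delta$ small. If $s\le t_n$, part (b) and $\bar\Phi(s')\le\bar\Phi(s)/2$ bound the sum by
\[
n\bar\Phi(s)\{-\kappa\eta/2+2(1+\eta)n^{-\delta/4}\},
\]
which is negative for large $n$. If $s>t_n$, part (a) gives $Y_i\le\{1+\delta'/(1-\delta)\}s'\le\eta$ for every contributing observation.
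\end{proof}

\section{Discussion}\label{sec:disc}

In the population, a parameter that is optimal under all consistent losses is calibrated, given an intercept. In the sample, Pareto optimality is compatible with arbitrarily severe miscalibration. A miscalibrated line that crosses the regression function is correct at the crossing level, and within distance of order $n^{-1/3}$ of that level, noise protects it against every competitor. The size of $\mathcal P_n$ therefore cannot serve as a measure of misspecification: the set stays large when the model is correct.

This does not contradict the consistency of M-estimators, since the losses in Theorems \ref{thm:limit} and \ref{thm:M} depend on the data. It does show that agreement between all M-estimates should not be expected, however large the sample. Theorem \ref{thm:smooth} identifies $(\log n/n)^{1/3}$ as the critical resolution in the level $\eta$ for such a comparison.

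We have proved Theorems \ref{thm:limit}, \ref{thm:smooth} and \ref{thm:M} only for the mean in the Gaussian linear model. We have not studied the smoothed Pareto set under misspecification, nor identified the limit of $\prob(\beta\in\mathcal M_n)$ for $b>b^*$. For $d\ge2$, the limiting probability that a given point of $\mathcal R$ belongs to $\mathcal P_n$ also remains open.

\end{document}
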